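# A Generator-Wise Stability Certificate for Lossy Structure-Preserving Models with the Least Thresholds over Network Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami and Sun certify small-signal stability by requiring, at each generator, that the squared damping divided by twice the inertia be at least the total synchronizing coefficient. We ask how far this threshold can be lowered. For connected lossy networks with constant voltage magnitudes and positive synchronizing coefficients, we give an explicit threshold that is always strictly smaller. It depends only on the network and its operating point, and it needs neither the load dampings nor any relation between different generators. It is the least such threshold that guarantees stability of all connected finite covers of the network. Consequently, no valid threshold computed by anonymous message passing is lower. On a single network the condition is only sufficient, but its constant cannot be improved. Each generator can bound its threshold from an area of its own choice. The smallest area gives the Gholami–Sun condition, and, for series RL lines, the largest gives a condition on the transmission losses weighted by the R/X ratios.

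## I. Introduction

### A. Motivation

Consider the structure-preserving model of Bergen and Hill [2] with lossy lines. Gholami and Sun [1] show that an equilibrium with positive synchronizing coefficients is stable if every generator $k$ satisfies

$$-Q_k-V_k^2B_{kk}\le \frac{d_k^2}{2m_k}. \tag{1}$$

Here $m_k$ and $d_k$ are its inertia and damping, $Q_k$ and $V_k$ its reactive power and voltage, and $B_{kk}$ its self-susceptance.

The form of (1) is well suited to large systems. The network supplies one number to each generator, and the generator meets it with any inertia and damping it likes. Nothing has to be known about the dynamics of the loads or of the other generators.

The number supplied, however, is very large. It measures the strength of the adjacent lines, and it stays large when the resistances vanish, although any positive damping is then enough. This paper keeps the right-hand side of (1) and asks which quantity belongs on the left.

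### B. Related works

Condition (1) is a diagonal dominance condition. It goes back to Skar [3], and was developed for network-reduced models, structure-preserving models and microgrids in [4], [1] and [5]. Dörfler and Bullo [6] treat lossy networks whose generators are strongly overdamped.

Kastendiek, Niehues and Hellmann [7] use matrix phases to certify much smaller damping when the coupling is nearly symmetric. Their result for the swing model requires a common ratio $d_i/m_i$ at all buses, which excludes a mixture of generators and first-order loads. Ginzburg-Ganz et al. [8] treat lossless networks with general loads, and their sufficient condition for a nonsymmetric coupling matrix also assumes a common ratio. Our results make no such assumption.

Our proofs borrow from two other fields. In stochastic thermodynamics, the oscillation of a Markov mode is bounded by comparing edge currents with the signed areas swept by the mode [9]–[11]. The function $\Delta$ below, evaluated at the stationary distribution, is a multiple of the pseudo-entropy production of [12]. We combine this comparison with fourth-power weights and an inverse-positive matrix, which separates the estimate into one inequality per bus.

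Graph covers are the standard obstruction to anonymous distributed computation [13], and they also explain the limits of Gaussian message passing [14]. The unstable modes that we construct on covers are long waves, like those known on directed rings [15].

### C. Main results and paper outline

We assume throughout that the network is connected, the voltage magnitudes are constant, and the synchronizing coefficients are positive. We define a threshold $\kappa_k$ at each bus and prove the following.

- The left-hand side of (1) can be replaced by the strictly smaller number $\kappa_k$ (Theorem 1).
- If all connected covers of the network are to be stable, no smaller number independent of the inertias and dampings will do, at any generator (Theorem 2).
- Each generator can bound $\kappa_k$ using data from any area that contains it (Theorem 3).

Section II describes the model. Section III states the results, Section IV evaluates them on the WSCC system, and Section V concludes. The proofs are in the Appendix.

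## II. Power system model

### A. Structure-preserving model

The network is a connected simple graph with $n\ge2$ buses and line set $\mathcal E$. The buses are divided into generators $\mathcal G$ and loads $\mathcal L$. Their angles obey

$$m_i\ddot\delta_i+d_i\dot\delta_i=P_i-\sum_{j=1}^n V_iV_jY_{ij}\cos(\theta_{ij}-\delta_i+\delta_j). \tag{2}$$

Here $Y_{ij}\angle\theta_{ij}$ are the entries of the admittance matrix, and the voltages $V_i>0$ and injections $P_i\in\mathbb R$ are constant. We have $d_i>0$ at every bus, $m_i>0$ on $\mathcal G$, and $m_i=\varepsilon\ge0$ on $\mathcal L$. The case $\varepsilon=0$ is the structure-preserving model, and $\varepsilon>0$ is the singular perturbation model of [1].

### B. Equilibrium points

Fix an equilibrium $\delta^*$ and write $\delta_{ij}=\delta_i^*-\delta_j^*$. Each line has two synchronizing coefficients, $w_{ij}$ and $w_{ji}$, given by

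$$w_{ij}=V_iV_jY_{ij}\sin(\theta_{ij}-\delta_{ij}).$$

They are equal on a lossless line. We set $w_{ij}=0$ when $\{i,j\}$ is not a line.

**Assumption 1.** On every line, $w_{ij}>0$ and $w_{ji}>0$.

This is the assumption of [1], with angles read modulo $2\pi$. Define the matrix $L$ by $(Lv)_i=\sum_jw_{ij}(v_i-v_j)$. Its diagonal entry $L_{kk}$ is the left-hand side of (1).

The characteristic polynomial of the linearization of (2) is a constant multiple of

$$\det(\lambda^2M+\lambda D+L),\qquad M=\operatorname{diag}(m),\quad D=\operatorname{diag}(d).$$

We call the equilibrium *stable* if zero is a simple root and all other roots have negative real part. It is then locally exponentially stable modulo a common shift of the angles. We call it *unstable* if some root has positive real part.

Since $L$ is an irreducible Laplacian, its kernel is spanned by $\mathbf 1$, and it has a positive left null vector $\mu$, unique up to scale:

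$$\sum_j(\mu_iw_{ij}-\mu_jw_{ji})=0\qquad\text{for all } i. \tag{3}$$

### C. Covering networks

An *$N$-fold cover* has buses $(i,a)$ with $a=1,\dots,N$. For each line, choose permutations $\sigma_{ij}=\sigma_{ji}^{-1}$ of $\{1,\dots,N\}$, and join $(i,a)$ to $(j,\sigma_{ij}(a))$. All bus and line data are copied from the original system.

Every bus then has the same surroundings as its original, so the copied angles form an equilibrium. Stability of a cover refers to this equilibrium. The system is its own one-fold cover.

## III. Main results: The least threshold

We address three questions.

- **Q1.** What can replace the left-hand side of (1)?
- **Q2.** Can the replacement be lowered further?
- **Q3.** How can a generator bound it from partial knowledge of the network?

Put $T_{ij}=\mu_iw_{ij}+\mu_jw_{ji}$. Define a symmetric matrix $K$ and the *thresholds* $\kappa_k$ by

$$\phi^\top K\phi=\sum_{\{i,j\}\in\mathcal E}\frac{(\phi_iw_{ij}-\phi_jw_{ji})^2}{T_{ij}},\qquad 
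\kappa_k=\mu_k\min_{\phi\in\mathbb R^n,\ \phi_k=1}\phi^\top K\phi. \tag{4}$$

The thresholds do not depend on the scale of $\mu$, or on any inertia or damping. The matrix $K$ has the sparsity pattern of the admittance matrix.

A null vector of $K$ satisfies $\phi_iw_{ij}=\phi_jw_{ji}$ on every line, so it is a multiple of $\mu$. Hence $K$ is singular exactly when the product of the ratios $w_{ij}/w_{ji}$ around every cycle is one. All thresholds are then zero. This case includes lossless networks and radial networks. Otherwise $K$ is positive definite, and

$$\kappa_k=\frac{\mu_k}{(K^{-1})_{kk}}>0. \tag{5}$$

Taking $\phi$ to be the $k$th unit vector in (4) gives, in all cases,

$$\kappa_k\le\sum_{j:\{k,j\}\in\mathcal E}\frac{\mu_kw_{kj}^2}{T_{kj}}<\sum_j w_{kj}=-Q_k-V_k^2B_{kk}.$$

The following answer to Q1 therefore improves (1) at every generator of every network.

**Theorem 1.** *Let Assumption 1 hold. If*

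$$\kappa_k\le\frac{d_k^2}{2m_k}\qquad\text{at every bus with }m_k>0, \tag{6}$$

*then the equilibrium is stable, and so is every connected cover. Whether or not (6) holds, each eigenvalue $\lambda\neq0$ of a connected cover with $\operatorname{Re}\lambda\ge0$ satisfies*

$$\operatorname{Re}\lambda<\max_{k:\,m_k>0}\frac{\sqrt{2m_k\kappa_k}-d_k}{2m_k}. \tag{7}$$

For $\varepsilon=0$, condition (6) involves only the generators. When they satisfy it, the singular perturbation model is also stable whenever $2\varepsilon\kappa_j\le d_j^2$ for all $j\in\mathcal L$.

The next theorem answers Q2.

**Theorem 2.** *Let Assumption 1 hold, let $k\in\mathcal G$, and let $0<\gamma<\kappa_k$. Fix the inertias and dampings of all other buses. For every sufficiently large $d_k$, with $m_k$ chosen so that $d_k^2/(2m_k)=\gamma$, some connected cover is unstable.*

A *threshold rule* assigns a number $\tau_k$ to each generator of each network and equilibrium satisfying Assumption 1, without using inertias or dampings. It is *valid* if the inequalities $\tau_k\le d_k^2/(2m_k)$, $k\in\mathcal G$, always imply stability for $\varepsilon=0$. It is *anonymous* if it assigns the same number to $k$ and to every copy of $k$ in a connected cover.

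A rule is anonymous if it is computed by deterministic synchronous message passing without bus identifiers or knowledge of $n$. Indeed, a bus and its copies are in the same state after every round [13]. Rule (1) is an example.

**Corollary 1.** *Let Assumption 1 hold and let $\varepsilon=0$. Fix numbers $\tau_k$, $k\in\mathcal G$. The following are equivalent:*

1. *All connected covers are stable for every choice of inertias and dampings with $\tau_k\le d_k^2/(2m_k)$ on $\mathcal G$.*
2. *$\tau_k\ge\kappa_k$ for all $k\in\mathcal G$.*

*In particular, every valid anonymous threshold rule satisfies $\tau_k\ge\kappa_k$.*

We do not claim that $\kappa_k$ can itself be computed anonymously. The corollary says that Theorem 1 certifies every system that a valid anonymous rule certifies.

### A. Distributed scheme for stability assessment

The vector $\mu$ depends on the whole network. To answer Q3, we bound $\kappa_k$ without it. For a nonnegative vector $p$, define

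$$\Delta(p)=\sum_{\{i,j\}\in\mathcal E}\frac{(p_iw_{ij}-p_jw_{ji})^2}{p_iw_{ij}+p_jw_{ji}},$$

where $0/0$ is read as $0$.

**Theorem 3.** *Under Assumption 1, $\kappa_k\le\Delta(p)$ for every $p\ge0$ with $p_k=1$.*

This gives the following scheme. Generator $k$ selects an area $\mathcal S$ containing it and a vector $p$ supported in $\mathcal S$ with $p_k=1$. It then checks that $\Delta(p)\le d_k^2/(2m_k)$, which requires only the lines that touch $\mathcal S$. If every generator passes its own test, the structure-preserving model is stable.

The areas may overlap, and the vectors chosen by different generators need not agree. Since $\Delta$ is convex, the best $p$ for an area solves a convex program. Enlarging the area can only improve the optimal bound. Even the indicator vector of the area gives a useful test.

**Corollary 2.** *Let Assumption 1 hold and let $\varepsilon=0$. Suppose each line is a series impedance with resistance $R_{ij}\ge0$, reactance $X_{ij}>0$ and active power loss $P^{\rm loss}_{ij}$. Shunts are allowed. The equilibrium is stable if each generator $k$ has an area $\mathcal S_k\ni k$ with*

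$$2\sum_{\{i,j\}\in\mathcal E,\ i,j\in\mathcal S_k}\frac{R_{ij}}{X_{ij}}\,\frac{P^{\rm loss}_{ij}}{\cos\delta_{ij}}
+\sum_{i\in\mathcal S_k,\ j\notin\mathcal S_k}w_{ij}\ \le\ \frac{d_k^2}{2m_k}. \tag{8}$$

For $\mathcal S_k=\{k\}$, condition (8) is exactly (1). When $\mathcal S_k$ is the whole network, the second sum is empty. The operator can then broadcast a single number, the weighted total loss, and each generator compares its own $d_k^2/(2m_k)$ with it.

### B. Remarks on Theorem 1

The thresholds have closed forms in two common situations.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) Suppose bus $k$ is the free end of a pendant path attached at bus $t$, and the lines of the path are lossless with coefficients $w_1,\dots,w_r$. Then, with $1/0=\infty$,*

$$\frac1{\kappa_k}=\frac1{\kappa_t}+\sum_{l=1}^r\frac2{w_l}.$$

*(ii) Suppose the graph has exactly one cycle, with buses $0,\dots,\ell-1$ numbered modulo $\ell$. Then $J=\mu_iw_{i,i+1}-\mu_{i+1}w_{i+1,i}$ does not depend on $i$, and for $k$ on the cycle,*

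$$\kappa_k=\frac{J}{\mu_k}\tanh\frac{\mathcal A}{2},\qquad \mathcal A=\sum_{i=0}^{\ell-1}\log\frac{w_{i,i+1}}{w_{i+1,i}}.$$

In [1], a generator bus is an internal bus behind a transient reactance. Part (i) shows that the right-hand side of (1) can then be doubled with no further information.

The growth of the left-hand side of (1) with line strength is interpreted in [1] as a Braess paradox. Theorem 3 limits this interpretation. For the lines of Corollary 2, let $b_{ij}=X_{ij}/(R_{ij}^2+X_{ij}^2)$, and let $F_{ij}=V_iV_jb_{ij}\sin\delta_{ij}$ be the angle-driven power transfer. Equation (15) below gives

$$\kappa_k\le\Delta(\mathbf 1)=2\sum_{\{i,j\}\in\mathcal E}\Big(\frac{R_{ij}}{X_{ij}}\Big)^2F_{ij}\tan\delta_{ij}.$$

Suppose the lines of a fixed graph are reinforced so that the angle differences tend to zero, while the transfers and R/X ratios stay bounded. Then all thresholds tend to zero, however large the left-hand side of (1) becomes. What remains of the paradox concerns loops: closing one can raise the thresholds from zero to positive values.

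On a given network, without its covers, (6) is only sufficient. Its constant is nevertheless sharp.

**Proposition 2.** *For every $c<1$ and every positive R/X ratio, there is a ring of identical lines with that ratio, one generator $k$, and $\varepsilon=0$, that has an unstable equilibrium satisfying Assumption 1 and $d_k^2/(2m_k)>c\,\kappa_k$.*

## IV. Numerical experiments

We evaluate the closed formulas on the WSCC 9-bus system at its standard operating point [16]. The network has one loop, with the rounded data below. Generators 1, 2 and 3 are attached to buses 4, 7 and 9 by lossless paths.

| Line $(i,j)$ | $R_{ij}$ | $X_{ij}$ | $V_i$ | $\delta_{ij}$ (degrees) |
|---|---|---|---|---|
| (4,5) | 0.0100 | 0.0850 | 1.026 | 1.77 |
| (5,7) | 0.0320 | 0.1610 | 0.996 | −7.71 |
| (7,8) | 0.0085 | 0.0720 | 1.026 | 2.99 |
| (8,9) | 0.0119 | 0.1008 | 1.016 | −1.24 |
| (9,6) | 0.0390 | 0.1700 | 1.032 | 5.66 |
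| (6,4) | 0.0170 | 0.0920 | 1.013 | −1.47 |

At the three internal buses, the left-hand side of (1) is about $18.1$, $8.8$ and $5.7$. The table gives $\Delta(\mathbf 1)\approx0.017$ and $|\mathcal A|\approx3.3\times10^{-3}$. By Proposition 1, $\kappa_k\approx8\times10^{-6}$ at all three generators.

Write $m_k=M_k/\omega_s$ and $d_k=D_k/\omega_s$, with $\omega_s=377$ rad/s and $M_k=47.28$, $12.8$ and $6.02$ s. The certificates require approximately the following per-unit damping $D_k$.

| Certificate | Generator 1 | Generator 2 | Generator 3 |
|---|---|---|---|
| Condition (1) | 800 | 290 | 160 |
| Theorem 3 with $p=\mathbf 1$ | 24 | 13 | 8.7 |
| Theorem 1 | 0.5 | 0.3 | 0.2 |

The reduction in the last row comes from the near cancellation of the line asymmetries around the loop. Every row is valid for all positive load dampings.

## V. Conclusions

For connected networks with constant voltage magnitudes and positive synchronizing coefficients, $\kappa_k$ is the least threshold on $d_k^2/(2m_k)$ that guarantees stability of all connected covers. It vanishes when the line asymmetries cancel around every loop. For series RL lines it is bounded by the weighted transmission losses, and each generator can bound it independently of the others. Voltage dynamics and large disturbances are not treated here.

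## Appendix: Proofs

We use two facts about $K$. First, its off-diagonal entries are $-w_{ij}w_{ji}/T_{ij}$ on lines and zero elsewhere. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [17, Ch. 6]. Hence $K^{-1}\ge0$ entrywise whenever $K$ is nonsingular.

Second, for $\phi\in\mathbb R^n$, put $\eta_{ij}=(\phi_iw_{ij}-\phi_jw_{ji})/T_{ij}$ on each line. Then $\eta_{ji}=-\eta_{ij}$, and (4) gives

$$\sum_jw_{ij}\eta_{ij}=(K\phi)_i,\qquad \sum_{\{i,j\}\in\mathcal E}T_{ij}\eta_{ij}^2=\phi^\top K\phi. \tag{9}$$

We write $\mathrm i$ for the imaginary unit.

### A. Proof of Theorem 1

**Lemma 1.** *Let $x_i\in\mathbb R$ and $y_i>0$ for all $i$. Suppose a nonzero complex vector $v$ on some cover satisfies*

$$\sum_jw_{ij}\big(v_{i,a}-v_{j,\sigma_{ij}(a)}\big)=(x_i-\mathrm iy_i)\,v_{i,a}\qquad\text{for all }(i,a).$$

*Then $K$ is nonsingular, and $y_k^2<2\kappa_kx_k$ for some $k$.*

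*Proof.* Define real numbers $u_i$, $c_{ij}$ and $s_{ij}$ by

$$u_i=\sum_a|v_{i,a}|^2,\qquad c_{ij}+\mathrm is_{ij}=\sum_a\overline{v_{i,a}}\,v_{j,\sigma_{ij}(a)}.$$

Then $s_{ji}=-s_{ij}$, and $c_{ij}^2+s_{ij}^2\le u_iu_j$ by Cauchy–Schwarz. Multiply the equation at $(i,a)$ by $\overline{v_{i,a}}$ and sum over $a$. The real and imaginary parts are

$$\sum_jw_{ij}(u_i-c_{ij})=x_iu_i,\qquad \sum_jw_{ij}s_{ij}=y_iu_i=:f_i. \tag{10}$$

The vector $f$ is nonnegative and nonzero. Therefore

$$\Sigma:=\sum_{\{i,j\}\in\mathcal E}T_{ij}s_{ij}^2=\sum_{i,j}\mu_iw_{ij}s_{ij}^2$$

is positive. We bound $\Sigma$ from both sides.

*Step 1: lower bound.* For every real $\phi$, the second equation in (10) gives

$$\phi^\top f=\sum_{\{i,j\}\in\mathcal E}(\phi_iw_{ij}-\phi_jw_{ji})\,s_{ij}.$$

By Cauchy–Schwarz, $(\phi^\top f)^2\le(\phi^\top K\phi)\,\Sigma$. Taking $\phi=\mu$ shows that $\mu^\top K\mu>0$, so $K$ is nonsingular. Taking $\phi=K^{-1}f$ then gives $f^\top K^{-1}f\le\Sigma$.

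Both $f$ and $K^{-1}$ are entrywise nonnegative, so we may discard the off-diagonal terms. By (5),

$$\sum_k\mu_ku_k^2\,\frac{y_k^2}{\kappa_k}=\sum_k(K^{-1})_{kk}f_k^2\le\Sigma. \tag{11}$$

*Step 2: upper bound.* The inequality $c_{ij}^2+s_{ij}^2\le u_iu_j$ can be rewritten as

$$2u_i(u_i-c_{ij})\ \ge\ s_{ij}^2+(u_i-c_{ij})^2+\tfrac12(u_i-u_j)^2+\tfrac12(u_i^2-u_j^2).$$

Multiply by $\mu_iw_{ij}$ and sum over ordered pairs. The last term sums to zero by (3). The first equation in (10) then gives

$$2\sum_i\mu_iu_i^2x_i\ \ge\ \Sigma+\sum_{i,j}\mu_iw_{ij}\Big[(u_i-c_{ij})^2+\tfrac12(u_i-u_j)^2\Big]\ >\ \Sigma. \tag{12}$$

To see the strict inequality, suppose all brackets vanish. Then $c_{ij}=u_i=u_j$ on every line. This forces $s_{ij}=0$ and contradicts $\Sigma>0$.

By (11) and (12), $\sum_k\mu_ku_k^2\,(2x_k-y_k^2/\kappa_k)>0$. At least one term is positive. ∎

Now consider a connected cover, and mark its matrices with tildes. Its Laplacian $\tilde L$ is irreducible, so $\operatorname{adj}\tilde L$ is a nonzero multiple of $\mathbf 1\tilde\mu^\top$ with $\tilde\mu>0$. The derivative of $\det(\lambda^2\tilde M+\lambda\tilde D+\tilde L)$ at zero is therefore a nonzero multiple of $\tilde\mu^\top\tilde D\mathbf 1>0$. Thus zero is a simple root. For real $\lambda>0$ the matrix is strictly diagonally dominant, so there is no positive root.

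It remains to consider a root $\lambda=\alpha+\mathrm i\omega$ with $\alpha\ge0$ and, after conjugation, $\omega>0$. Lemma 1 applies with

$$y_i=\omega(d_i+2m_i\alpha)>0,\qquad x_i=m_i\omega^2-m_i\alpha^2-d_i\alpha\le m_i\omega^2.$$

It gives a bus $k$ with $(d_k+2m_k\alpha)^2<2m_k\kappa_k$. This forces $m_k>0$ and proves (7). Under (6) no such bus exists, so the cover is stable. ∎

### B. Proofs of Theorem 2 and Corollary 1

Since $\kappa_k>0$, the matrix $K$ is nonsingular. As $d_k\to\infty$ with $m_k=d_k^2/(2\gamma)$,

$$d^\top K^{-1}d=\frac{\mu_kd_k^2}{\kappa_k}+O(d_k),\qquad 2\mu^\top m=\frac{\mu_kd_k^2}{\gamma}+O(1).$$

Hence, for all large $d_k$,

$$d^\top K^{-1}d<2\mu^\top m. \tag{13}$$

We show that (13) produces an unstable cover.

*Step 1: twisting the lines.* For real line phases $\vartheta_{ij}=-\vartheta_{ji}$, define

$$(L_\vartheta v)_i=\sum_jw_{ij}\big(v_i-e^{\mathrm i\vartheta_{ij}}v_j\big).$$

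Let $\eta$ correspond to $\phi=K^{-1}d$ in (9). For small real $t$, consider the equations

$$(\lambda^2M+\lambda D+L_{t\eta})v=0,\qquad \mu^\top v=\mu^\top\mathbf 1. \tag{14}$$

At $t=0$ they have the solution $(\lambda,v)=(0,\mathbf 1)$. Their derivative in $(\lambda,v)$ there is the map $(\lambda',v')\mapsto(\lambda'd+Lv',\ \mu^\top v')$. This map is invertible: if the image is zero, multiplying the first component by $\mu^\top$ gives $\lambda'=0$, and then $v'=0$. So (14) has an analytic solution

$$\lambda=\lambda_1t+\lambda_2t^2+O(t^3),\qquad v=\mathbf 1+tv^{(1)}+t^2v^{(2)}+O(t^3).$$

*Step 2: the root moves to the right.* By (9), the terms of order $t$ give $Lv^{(1)}+(\lambda_1-\mathrm i)d=0$. Hence $\lambda_1=\mathrm i$ and $v^{(1)}=0$. The terms of order $t^2$ then give

$$(Lv^{(2)})_i+\lambda_2d_i-m_i+\tfrac12\sum_jw_{ij}\eta_{ij}^2=0.$$

Multiply by $\mu_i$, sum over $i$, and use (9) and (13):

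$$\lambda_2=\frac{2\mu^\top m-d^\top K^{-1}d}{2\mu^\top d}>0.$$

Fix a small $t>0$ for which $\operatorname{Re}\lambda>0$.

*Step 3: realizing the twist on a cover.* The degree and leading coefficient of $\det(\lambda^2M+\lambda D+L_\vartheta)$ do not depend on $\vartheta$, so its roots vary continuously with $\vartheta$. We can therefore replace $t\eta$ by nearby phases $\vartheta_{ij}=2\pi\nu_{ij}/N$, with integers $\nu_{ij}=-\nu_{ji}$, and keep a root $\lambda$ with positive real part. Let $v$ be a corresponding null vector.

Take the $N$-fold cover with $\sigma_{ij}(a)=a+\nu_{ij}$ modulo $N$. The vector $v_{i,a}=e^{2\pi\mathrm ia/N}v_i$ is a null vector of its pencil at $\lambda$. A connected component on which this vector is nonzero is an unstable connected cover. This proves Theorem 2. ∎

In Corollary 1, statement 2 implies statement 1 by Theorem 1. Conversely, suppose $\tau_k<\kappa_k$, where thresholds are understood to be nonnegative. Choose $\gamma\in(\tau_k,\kappa_k)$, and let every other generator satisfy its own inequality. Theorem 2 then contradicts statement 1.

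Finally, a valid anonymous rule satisfies statement 1. Indeed, if the original system passes its test, so does every connected cover. ∎

### C. Proofs of Theorem 3 and Corollary 2

Let $h(\alpha,\beta)=(\alpha-\beta)^2/(\alpha+\beta)$, so that $\Delta(p)=\sum_{\{i,j\}\in\mathcal E}h(p_iw_{ij},p_jw_{ji})$. The function $h$ is convex and continuous on the closed positive quadrant. We may therefore assume $p>0$. Normalize $\mu_k=1$, and write $\wedge$ and $\vee$ for the entrywise minimum and maximum.

Direct differentiation gives

$$\alpha\,\partial_\alpha h=\alpha-\beta+\frac{\beta(\alpha-\beta)^2}{(\alpha+\beta)^2},\qquad \partial_\alpha\partial_\beta h=-\frac{8\alpha\beta}{(\alpha+\beta)^3}.$$

By the first formula and (3),

$$\mu_i\,\partial_i\Delta(\mu)\ge\sum_j(\mu_iw_{ij}-\mu_jw_{ji})=0.$$

Since $\Delta$ is convex, it follows that $\Delta(p\vee\mu)\ge\Delta(\mu)$.

By the second formula, each term of $\Delta$ is submodular. Hence

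$$\Delta(p\wedge\mu)+\Delta(p\vee\mu)\le\Delta(p)+\Delta(\mu).$$

The vector $\phi=p\wedge\mu$ therefore satisfies $\Delta(\phi)\le\Delta(p)$. It also satisfies $\phi_k=1$ and $\phi_iw_{ij}+\phi_jw_{ji}\le T_{ij}$. Consequently,

$$\kappa_k\le\phi^\top K\phi\le\Delta(\phi)\le\Delta(p).$$

This proves Theorem 3. ∎

For Corollary 2, let $p$ be the indicator vector of $\mathcal S_k$. A line leaving $\mathcal S_k$ at bus $i$ contributes $w_{ij}$ to $\Delta(p)$.

For a line inside $\mathcal S_k$, drop the subscripts and put $g=R/(R^2+X^2)$ and $b=X/(R^2+X^2)$. Its two coefficients are $V_iV_j(b\cos\delta_{ij}\pm g\sin\delta_{ij})$. Their sum is positive, so $\cos\delta_{ij}>0$, and

$$h(w_{ij},w_{ji})=2\,\frac RX\,\frac{gV_iV_j\sin^2\delta_{ij}}{\cos\delta_{ij}}. \tag{15}$$

Moreover,

$$P^{\rm loss}_{ij}=g\,(V_i^2+V_j^2-2V_iV_j\cos\delta_{ij})\ge2gV_iV_j(1-\cos\delta_{ij})\ge gV_iV_j\sin^2\delta_{ij}.$$

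So $\Delta(p)$ is at most the left-hand side of (8), and Theorems 3 and 1 apply. ∎

### D. Proof of Proposition 1

By (3), the flow $\mu_iw_{ij}-\mu_jw_{ji}$ is conserved at every bus. It therefore vanishes on every bridge, and in case (ii) it is constant along the cycle.

(i) The vector $\mu$ is constant along the path, and we normalize it to one there. Given $\phi_t$, the least contribution to (4) from the lines off the path is $\kappa_t\phi_t^2$. Each path line contributes $w_l/2$ times the squared difference of $\phi$ across it. Hence

$$\kappa_k=\min_{\phi_t}\Big[\kappa_t\phi_t^2+\frac{(1-\phi_t)^2}{\sum_l2/w_l}\Big],$$

which is the stated formula.

(ii) If $J=0$, both sides vanish. Otherwise $K$ is nonsingular. Take $k=0$, and let $\eta$ correspond in (9) to $\phi=K^{-1}e_0$, where $e_0$ is the unit vector at bus $0$. Working inward from the leaves, the first identity in (9) shows that $\eta$ vanishes off the cycle. Put

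$$\alpha_i=\mu_iw_{i,i+1}\eta_{i,i+1},\qquad \beta_i=\mu_{i+1}w_{i+1,i}\eta_{i,i+1}.$$

The same identity gives $\alpha_i=\beta_{i-1}$ for $1\le i<\ell$, and $\alpha_0-\beta_{\ell-1}=\mu_0$. Following the first relation around the cycle gives $\beta_{\ell-1}=e^{-\mathcal A}\alpha_0$. The second identity in (9) now yields

$$J\,(K^{-1})_{00}=\sum_{i=0}^{\ell-1}(\alpha_i^2-\beta_i^2)=\alpha_0^2-\beta_{\ell-1}^2=\mu_0^2\coth\frac{\mathcal A}2.$$

The claim follows from (5). ∎

### E. Proof of Proposition 2

We may assume $0<c<1$. Take unit voltages and $\delta_{i,i+1}=2\pi/q$ modulo $2\pi$. Fix $q$ so large that $w_+=w_{i,i+1}$ and $w_-=w_{i+1,i}$ satisfy $w_+>w_->0$. Let $n$ be a multiple of $q$, and choose the injections so that these angles form an equilibrium.

Here $\mu=\mathbf 1$ and $J=w_+-w_-$, so $\kappa_0<J$ by Proposition 1. Place the generator at bus $0$, and give every load the damping $J/n$.

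Fix a nonreal $\lambda$. For large $n$, the load rows of the pencil, with boundary values $v_0=v_n=1$, are solved by

$$v_i=C\xi_1^{\,i}+(1-C)\xi_2^{\,i},\qquad C=\frac{1-\xi_2^n}{\xi_1^n-\xi_2^n}.$$

Here $\xi_1$ and $\xi_2$ are the roots of $w_+\xi^2-(w_++w_-+J\lambda/n)\xi+w_-=0$. As $n\to\infty$, we have $\xi_1=1+\lambda/n+O(n^{-2})$ and $\xi_2\to w_-/w_+$. Hence $C\to e^{-\lambda}$ and $v_{n-1}\to1$.

The generator row reads $m_0\lambda^2+d_0\lambda+Z_n=0$, where

$$Z_n=w_+(1-v_1)+w_-(1-v_{n-1})\longrightarrow J(1-e^{-\lambda}).$$

Since $\lambda$ and $\lambda^2$ are linearly independent over $\mathbb R$, this row determines real numbers $m_0$ and $d_0$, continuously in $\lambda$ and $Z_n$. With the limiting value of $Z_n$ and $\lambda=\mathrm i(2\pi-\beta)$, $0<\beta<\pi$, they are

$$m_0=\frac{J(1-\cos\beta)}{(2\pi-\beta)^2}>0,\qquad d_0=\frac{J\sin\beta}{2\pi-\beta}>0.$$

Thus $d_0^2/(2m_0)=J\cos^2(\beta/2)$.

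Choose $\beta$ with $\cos^2(\beta/2)>c$. Move $\lambda$ slightly into the right half-plane, and then take $n$ large. The resulting $m_0$ and $d_0$ are positive, they satisfy $d_0^2/(2m_0)>cJ>c\,\kappa_0$, and $\lambda$ is an eigenvalue. ∎
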